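# Duality of Log-Concavity via a Midpoint Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling by stochastic localization requires a starting time at which both the observation and its posterior are easy to sample. Grenioux, Noble, Gabrié and Durmus (2024) give explicit time ranges on which these two distributions are strongly log-concave, and a condition for the ranges to overlap. We derive this *duality of log-concavity*, with the same constants, from one application of the arithmetic–geometric mean inequality to the Gaussian kernel. The proof uses no derivative, Tweedie formula or conditional covariance. One correction is needed. The result is stated under a variance bound on the mixing distribution, and we show that its log-concavity claims are false under that hypothesis. We prove them when the same bound holds almost surely, and more generally under a bound on the diameter of the support. All the constants are then optimal.

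## 1. Introduction

We study the log-concavity of the distributions that arise when Stochastic Localization (SL) is used to sample from a density $\pi$. The SLIPS algorithm of Grenioux et al. (2024) runs Langevin chains on two of them: the law of a noisy observation of $X\sim\pi$, and the posterior of $X$ given this observation. Strong noise helps the first chain, and weak noise helps the second. The main theoretical result of that paper, its Theorems 1–3, finds a noise level that suits both when $\pi$ is a suitable Gaussian mixture.

The proofs of such estimates that we know all differentiate a Gaussian convolution twice, recognize the covariance of a tilted measure, and bound this covariance. The shortest is that of Bardet et al. (2018, Section 2.1). We compare instead the values of the density at three equally spaced points.

**Contributions.**

- We prove the duality of log-concavity for mixing distributions with bounded support, for every dimension and denoising schedule, with the curvature bounds and thresholds of Grenioux et al. (2024). All the analysis is contained in one display, equation (7).
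- We show that their variance hypothesis does not imply their Theorems 1 and 2, for any choice of thresholds, so that the hypothesis must be changed. The counterexample, like the example showing that the constants are optimal, is adapted from Brigati and Pedrotti (2024).

**Notation.** We write $\varphi_s$ for the density of $\mathsf N(0,s\,\mathrm I_d)$. A positive continuous function $f$ on $\mathbb R^d$ is *$\kappa$-log-concave*, for $\kappa\in\mathbb R$, if $\log f+\kappa\|\cdot\|^2/2$ is concave. A continuous function is concave if and only if it is midpoint concave, so this amounts to

$$
\sqrt{f(x+h)f(x-h)}\le e^{-\kappa\|h\|^2/2}f(x)\qquad\text{for all }x,h\in\mathbb R^d. \tag{1}
$$

We denote by $\mathsf c(f)$ the largest such $\kappa$, with $\mathsf c(f)=-\infty$ if there is none. Thus $f$ is *strongly log-concave* when $\mathsf c(f)>0$. For smooth $f$, the bound $\mathsf c(f)\ge\kappa$ is equivalent to $\nabla^2\log f\preccurlyeq-\kappa\,\mathrm I_d$.

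## 2. Background on SL for Gaussian mixtures

Fix $\sigma>0$ and $T_{\rm gen}\in(0,\infty]$. Let $g$ be a continuous increasing bijection from $[0,T_{\rm gen})$ onto $[0,\infty)$, and set $\alpha(t)=\sqrt t\,g(t)$. This covers all the denoising schedules of Grenioux et al. (2024). The *observation process* is

$$
Y_t=\alpha(t)X+\sigma W_t,
$$

where $X\sim\pi$ and $W$ is an independent standard Brownian motion. For $t\in(0,T_{\rm gen})$, let $p_t$ be the density of $Y_t$, and let $q_t(\cdot|y)$ be the density of $X$ given $Y_t=y$.

Throughout, $X=U+G$, where $U\sim\mu$ and $G\sim\mathsf N(0,\tau^2\mathrm I_d)$ are independent and $\tau>0$. For $s>0$, define

$$
f_s(x)=\int\varphi_s(x-u)\,\mathrm d\mu(u).
$$

This function is positive and Lipschitz, because $\varphi_s$ is. We have $\pi=f_{\tau^2}$, and $Y_t/\alpha(t)$ has density $f_{s_t}$, where $s_t=\tau^2+\sigma^2/g(t)^2$. Rescaling and Bayes' rule give

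$$
p_t(y)\propto f_{s_t}\Big(\frac{y}{\alpha(t)}\Big),\qquad
q_t(x|y)\propto f_{\tau^2}(x)\exp\Big(-\frac{g(t)^2}{2\sigma^2}\Big\|x-\frac{y}{\alpha(t)}\Big\|^2\Big). \tag{2}
$$

## 3. Duality of log-concavity without derivatives

We state the results in this section and prove them in the appendix. Fix $R>0$ and write $r=\sqrt d\,R$.

### 3.1. Choosing the assumption on the target

The arXiv text of Grenioux et al. (2024), to which all our references point, makes the following assumption.

**A1 (Bounded variance).** $\mathbb E\|U-\mathbb EU\|^2\le r^2$.

Their Appendix E deduces from A1 that $\mathrm{Cov}[U|Y_t]\preccurlyeq r^2\mathrm I_d$ and $\mathrm{Cov}[U|X]\preccurlyeq r^2\mathrm I_d$. However, A1 controls these matrices only on average. The deduction is valid if $\|U-\mathbb EU\|^2\le r^2$ *almost surely*. A bound of this type is assumed by Saremi et al. (2024, Theorem 1), on whose setting A1 is modelled. We need only the following consequence of the almost sure bound.

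**A2 (Bounded diameter).** $\|u-v\|\le 2r$ for all $u,v$ in the support of $\mu$.

### 3.2. Log-concavity of the posterior and of the marginal

We use the thresholds of Grenioux et al. (2024, Appendix E). If $r>\tau$, set

$$
t_{\rm q}=g^{-1}\Big(\frac{\sigma\sqrt{r^2-\tau^2}}{\tau^2}\Big),\qquad
t_{\rm p}=g^{-1}\Big(\frac{\sigma}{\sqrt{r^2-\tau^2}}\Big). \tag{3}
$$

If $r\le\tau$, set $t_{\rm q}=0$ and $t_{\rm p}=T_{\rm gen}$.

**Theorem 1.** *Under A2, for all $t\in(0,T_{\rm gen})$ and $y\in\mathbb R^d$,*

$$
\mathsf c(q_t(\cdot|y))\ge\kappa_{\rm q}(t):=\frac{g(t)^2}{\sigma^2}+\frac1{\tau^2}-\frac{r^2}{\tau^4}.
$$

*In particular, $q_t(\cdot|y)$ is strongly log-concave for $t>t_{\rm q}$. Moreover, $\mathsf c(q_t(\cdot|y))$ does not depend on $y$ and is strictly increasing in $t$.*

Since $y$ is arbitrary, this applies to the random posteriors met along a run of SLIPS.

**Theorem 2.** *Under A2, for all $t\in(0,T_{\rm gen})$,*

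$$
\mathsf c(p_t)\ge\kappa_{\rm p}(t):=\frac{s_t-r^2}{\alpha(t)^2s_t^2}.
$$

*In particular, $p_t$ is strongly log-concave for $t<t_{\rm p}$.*

As $\alpha(t)^2s_t=\alpha(t)^2\tau^2+\sigma^2t$, the functions $-\kappa_{\rm q}$ and $-\kappa_{\rm p}$ are exactly the Hessian bounds $\zeta_q$ and $\zeta_p$ of the original paper.

**Theorem 3.** *We have $t_{\rm q}<t_{\rm p}$ if and only if $dR^2<2\tau^2$. In that case, the interval $(t_{\rm q},t_{\rm p})$ contains $t_\star=g^{-1}(\sigma/\tau)$. Under A2, for every $t_0$ in this interval, $p_{t_0}$ and all the posteriors $q_t(\cdot|y)$ with $t\ge t_0$ are strongly log-concave.*

The first two assertions concern only the thresholds, and need no assumption on $\mu$.

**Idea of the proof.** The left side of (1) is not linear in $f$, which is why log-concavity does not pass to mixtures. It is, however, bounded by $\{e^{-b}f(x+h)+e^{b}f(x-h)\}/2$ for every real $b$. This expression is linear in $f$, so it can be computed on each Gaussian component, where it yields a hyperbolic cosine. Under A2, a single value of $b$ works for all the components.

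### 3.3. Sharpness and the role of the variance

The constants above cannot be improved.

**Proposition 4.** *Let $\mu=w\,\delta_{-r\mathbf e}+(1-w)\,\delta_{r\mathbf e}$, where $\mathbf e$ is a unit vector and $w\in(0,1)$. Then $\mathsf c(q_t(\cdot|y))=\kappa_{\rm q}(t)$ and $\mathsf c(p_t)=\kappa_{\rm p}(t)$ for all $t$ and $y$. In particular, if $dR^2\ge2\tau^2$, there is no time at which both densities are strongly log-concave.*

These curvatures do not depend on $w$, whereas the variance $4w(1-w)r^2$ tends to $0$ with $w$. Placing light atoms farther and farther apart therefore rules out any threshold under A1.

**Proposition 5.** *For every $d\ge1$ and $R>0$, there is a distribution $\mu$ satisfying A1 such that*

$$
\mathsf c(p_t)=\mathsf c(q_t(\cdot|y))=-\infty
$$

*for all $\tau$, $\sigma$, $g$, all $t\in(0,T_{\rm gen})$ and all $y\in\mathbb R^d$. Thus neither density is ever log-concave, even when $dR^2<2\tau^2$.*

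Under A1 alone, the conclusions still hold conditionally.

**Corollary 6.** *Assume A1 and let $\rho>r$. There is an event of probability at least $1-r^2/\rho^2$, conditionally on which the conclusions of Theorems 1–3 hold with $\rho^2$ in place of $r^2=dR^2$.*

## 4. Related work

**Log-concavity of Gaussian convolutions.** The eventual log-concavity of the heat flow started from compactly supported data goes back to Lee and Vázquez (2003). Bardet et al. (2018, Section 2.1) prove $\mathsf c(f_s)\ge 1/s-r^2/s^2$ for $\mu$ supported in a ball of radius $r$. This is the closest earlier result, and we claim only a different proof of it. Wibisono and Jog (2018, Lemma 9) work with the diameter, with a larger constant. Saremi et al. (2024) apply the estimate to sampling and note that it is tight for symmetric two-component mixtures.

The last three works, like Grenioux et al. (2024), rely on the second-order Tweedie identity

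$$
\nabla^2\log f_s(x)=-s^{-1}\mathrm I_d+s^{-2}\,\mathrm{Cov}(\nu_x),\qquad
\mathrm d\nu_x(u)=\frac{\varphi_s(x-u)}{f_s(x)}\,\mathrm d\mu(u). \tag{4}
$$

The argument of Bardet et al. is already brief, so our gain over it lies mainly in the tools required. The two differentiations under the integral, the tilted measure, the covariance identity and the variance bound are replaced by the expansion of a square and two inequalities between real numbers. The outcome is also stronger at finite increments: (5) below has a factor $\cosh a$ where the Hessian bound gives $e^{a^2/2}$.

**The Kantorovich inequality.** Rescaling two factors before applying the arithmetic–geometric mean inequality is a classical way to prove the Kantorovich inequality; see Pták (1995) and Steele (2004, Exercise 5.8). Our display (7) is that argument applied to the Gaussian kernel. The bound $\cosh a\le e^{a^2/2}$ is the usual sub-Gaussian estimate for a random sign.

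**Failure of log-concavity.** Brigati and Pedrotti (2024, Proposition 4.1 and Theorem 1.1) observe that the log-concavity threshold of a two-point mixture does not depend on its weights. They also construct measures with arbitrarily thin tails that never become log-concave under the heat flow. Propositions 4 and 5 carry their examples, and their idea of balancing the mass across a gap, over to SL. We include full proofs.

**Guarantees for SLIPS.** Kellermann (2026) bounds the total variation error of SLIPS in terms of its initialization and denoiser errors. That bound takes these errors as inputs, whereas the duality of log-concavity concerns the chains that produce them.

## 5. Discussion

The duality of log-concavity follows from one midpoint inequality, used at the two variances $\tau^2$ and $s_t$. In terms of $\lambda=\tau^2g(t)^2/\sigma^2$, the posterior requires $dR^2/\tau^2<1+\lambda$ and the marginal requires $dR^2/\tau^2<1+1/\lambda$. This symmetry explains both the constant $2$ and the starting time $t_\star$. By Proposition 4, an explanation of the success of SLIPS on well-separated mixtures will have to rely on a property weaker than global log-concavity.

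## Organization of the appendix

Appendix A proves the midpoint inequality, and Appendix B deduces Theorems 1–3 from it. Together they form the complete proof of the main result. Appendix C is needed only for Section 3.3.

## A. Preliminaries

**Lemma 7 (Midpoint inequality).** *Under A2, for all $s>0$ and $x,h\in\mathbb R^d$,*

$$
\sqrt{f_s(x+h)f_s(x-h)}\le e^{-\|h\|^2/2s}\cosh\Big(\frac{r\|h\|}{s}\Big)f_s(x). \tag{5}
$$

*Consequently, $\mathsf c(f_s)\ge (s-r^2)/s^2$.*

*Proof.* Let $\ell(u)=\langle h,u-x\rangle/s$. Expanding the square gives

$$
\varphi_s(x\pm h-u)=e^{-\|h\|^2/2s}\,e^{\pm\ell(u)}\,\varphi_s(x-u). \tag{6}
$$

By A2, the values of $\ell$ on the support of $\mu$ lie in an interval of length $2r\|h\|/s$. Let $b$ be its midpoint. By the arithmetic–geometric mean inequality and (6),

$$
\begin{aligned}
\sqrt{f_s(x+h)f_s(x-h)}
&\le\tfrac12\big\{e^{-b}f_s(x+h)+e^{b}f_s(x-h)\big\}\\
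&=e^{-\|h\|^2/2s}\int\cosh\big(\ell(u)-b\big)\,\varphi_s(x-u)\,\mathrm d\mu(u)\\
&\le e^{-\|h\|^2/2s}\cosh\big(r\|h\|/s\big)\,f_s(x).
\end{aligned} \tag{7}
$$

This is (5). Comparing power series, with $(2n)!\ge2^nn!$, gives $\cosh a\le e^{a^2/2}$. Hence (1) holds with $\kappa=1/s-r^2/s^2$. ∎

## B. Proofs on the duality of log-concavity

*Proof of Theorems 1–3.* By (2) and the definition of $\mathsf c$, for any $\mu$,

$$
\mathsf c(q_t(\cdot|y))=\mathsf c(f_{\tau^2})+\frac{g(t)^2}{\sigma^2},\qquad
\mathsf c(p_t)=\frac{\mathsf c(f_{s_t})}{\alpha(t)^2}. \tag{8}
$$

Under A2, Lemma 7 bounds these quantities from below by $\kappa_{\rm q}(t)$ and $\kappa_{\rm p}(t)$. The first quantity is then finite, independent of $y$, and strictly increasing in $t$.

Set $\lambda=\tau^2g(t)^2/\sigma^2$, so that $s_t=\tau^2(1+1/\lambda)$. For $t\in(0,T_{\rm gen})$,

$$
\begin{aligned}
\kappa_{\rm q}(t)>0&\iff r^2/\tau^2<1+\lambda&&\iff t>t_{\rm q},\\
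\kappa_{\rm p}(t)>0&\iff r^2/\tau^2<1+1/\lambda&&\iff t<t_{\rm p}.
\end{aligned} \tag{9}
$$

Indeed, all six conditions hold if $r\le\tau$, and the equivalences follow from (3) otherwise. This proves Theorems 1 and 2.

Finally, $\min(\lambda,1/\lambda)\le1$, with equality at $t=t_\star$. So some $t$ satisfies both lines of (9) if and only if $r^2<2\tau^2$, and then $t_\star$ does. With Theorems 1 and 2, this proves Theorem 3. ∎

## C. Details on sharpness and on the variance assumption

The next lemma is a converse to Lemma 7. It follows the balancing argument of Brigati and Pedrotti (2024, Section 4).

**Lemma 8.** *Let $\mathbf e$ be a unit vector and let $\mu$ be the law of $V\mathbf e$, where $V$ is a real random variable. Suppose that $V$ almost surely avoids an open interval of length $2L>0$, and falls on each side of it with positive probability. Then $\mathsf c(f_s)\le(s-L^2)/s^2$ for all $s>0$.*

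*Proof.* Restricting $f_s$ to the line $\mathbb R\mathbf e$ and translating, we may assume that $d=1$ and that the interval is $(-L,L)$. Let $\nu_x$ be the probability measure defined in (4), and set

$$
A(x)=\frac{\nu_x([L,\infty))}{\nu_x((-\infty,-L])}
=\frac{\int_{v\ge L}e^{xv/s-v^2/2s}\,\mathrm d\mu(v)}{\int_{v\le-L}e^{xv/s-v^2/2s}\,\mathrm d\mu(v)}.
$$

The function $A$ is positive and continuous. It satisfies $A(x)\ge e^{2Lx/s}A(0)$ for $x\ge0$, and the reverse inequality for $x\le0$. Hence $A(x)=1$ for some $x$.

For this $x$, let $V_1,V_2$ be independent with law $\nu_x$. The difference $V_1-V_2$ is symmetric, and $|V_1-V_2|\ge2L$ with probability at least $1/2$. By (6),

$$
\begin{aligned}
\frac{f_s(x+h)f_s(x-h)}{f_s(x)^2}
&=e^{-h^2/s}\,\mathbb E\cosh\frac{h(V_1-V_2)}{s}\\
&\ge e^{-h^2/s}\,\frac{1+\cosh(2Lh/s)}{2}
=e^{-h^2/s}\cosh^2\frac{Lh}{s}.
\end{aligned}
$$

If $f_s$ satisfies (1), it follows that $\kappa\le1/s-2h^{-2}\log\cosh(Lh/s)$ for all $h\ne0$. Letting $h\to0$ gives $\kappa\le 1/s-L^2/s^2$. ∎

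*Proof of Proposition 4.* Lemma 7 and Lemma 8 with $L=r$ give $\mathsf c(f_s)=(s-r^2)/s^2$ for all $s>0$. The claims follow from (8), (9) and the first assertion of Theorem 3. ∎

*Proof of Proposition 5.* Take a unit vector $\mathbf e$ and

$$
\mu=(1-\varepsilon)\,\delta_0+\varepsilon\sum_{n\ge1}2^{-n}\,\delta_{n^2\mathbf e}.
$$

We have $\mathbb E\|U-\mathbb EU\|^2\le\mathbb E\|U\|^2=\varepsilon\sum_{n\ge1}n^42^{-n}$, so A1 holds for small enough $\varepsilon\in(0,1)$. For every $n\ge1$, Lemma 8 applies to the interval $(n^2,(n+1)^2)$, with $L=n+1/2$. Hence $\mathsf c(f_s)=-\infty$ for all $s>0$, and (8) gives the result. ∎

*Proof of Corollary 6.* By Markov's inequality, the event $E=\{\|U-\mathbb EU\|\le\rho\}$ has probability at least $1-r^2/\rho^2>0$. Since $U$ is independent of $(G,W)$, conditioning on $E$ leaves the model of Section 2 unchanged, except that $\mu$ is replaced by the law of $U$ given $E$. This law satisfies A2 with $\rho$ in place of $r$, so Theorems 1–3 apply. ∎
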